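# Posterior Consistency and Normality for Semi-parametric Regression with Proportionally Many Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limit theorems for Bayesian semi-parametric regression usually require the number $d$ of covariates to be small relative to the sample size $n$, or the coefficients to be sparse. We study $d$ proportional to $n$ without sparsity, where the coefficient vector cannot be estimated consistently. The models include linear regression with an unknown error density, generalized linear models with an unknown link, the Cox model and accelerated failure time models. We assume standard Gaussian covariates, a spherically symmetric prior on the coefficients, a fixed true nonparametric part and signal strength, and a monotonicity condition that these models satisfy. The nonparametric prior need only have the Kullback–Leibler property.

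We prove that the posterior of the nonparametric part is weakly consistent whenever $d=O(n)$, and that this range cannot be enlarged. For all but a vanishing fraction of sample sizes we prove a Bernstein–von Mises theorem. The posterior of a new subject's linear predictor is asymptotically normal, and its credible intervals have correct frequentist coverage. The posterior of a single coefficient of order $d^{-1/2}$ is also asymptotically normal, and gives valid confidence intervals after the prior is divided out. Under further conditions there are no exceptional sample sizes. These conditions hold in the Cox model, and in binary regression when the true link is logistic or probit. For $n/d$ bounded away from one from above, consistency and the result for single coefficients at most sample sizes extend to an unknown covariance matrix under a $g$-prior.

*AMS (2000) subject classification.* Primary 62G20, 62F15; secondary 62J12, 62N01.

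*Keywords and phrases.* Bernstein–von Mises theorem, Cox model, exponentially consistent test, Kullback–Leibler property, proportional asymptotics, single-index model.

## 1 Introduction

In many semi-parametric models the response depends on the covariates through a linear index, and the form of this dependence is partly unknown. The unknown part may be an error density, a link function or a baseline hazard. Wu and Ghosal (2008a) studied these models in fixed dimension under general priors. They gave the nonparametric part a weak topology, constructed exponentially consistent tests, and applied the theorem of Schwartz (1965). Behind their work lies the question whether the posterior also measures uncertainty about the coefficients correctly, as Kim (2006) had shown for the Cox model with Lévy process priors.

Bernstein–von Mises theorems have since been obtained for other semi-parametric priors by Castillo (2012), Bickel and Kleijn (2012), Chae, Kim and Kleijn (2019) and Franssen *et al.* (2024), among others. Chae, Lin and Dunson (2019) and Lee *et al.* (2020) treated sparse high-dimensional regression with an unknown symmetric error density. These results need regularity beyond the Kullback–Leibler property. Their proofs expand the likelihood near the true coefficients, where the posterior concentrates.

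When $d$ is proportional to $n$ and the coefficients are dense, the posterior does not concentrate. Even the logistic maximum likelihood estimator is then biased (Sur and Candès, 2019). The closest results in this regime are of two kinds.

The first kind is Bayesian, with a fully specified likelihood. Barbier *et al.* (2019) computed Bayes risks when the response law given the index and the law of the coefficients are known. Sáenz and Sur (2026) showed that posterior marginals in canonical generalized linear models are Gaussian tilts of the prior. They allow strongly log-concave product priors, and assume smoothness and uniqueness of the solution of a fixed point system.

The second kind is frequentist, with an unknown nonparametric part. Bellec (2022) developed inference for regularized M-estimators in single-index models. Sawaya *et al.* (2024) estimated a smooth monotone link by deconvolution and proved coordinatewise normality of an estimator based on it. Massa and Coolen (2024) analyzed penalized Cox regression by the replica method.

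None of these papers treats a posterior with a nonparametric prior. We do so for Gaussian covariates and a spherically symmetric prior on the coefficients, under a monotonicity condition and the Kullback–Leibler property. No sieve, rate or smoothness is assumed.

- The posterior of the nonparametric part is consistent if $d=O(n)$ (Theorem 2.1). This can fail if $d/n\to\infty$.
- A Bernstein–von Mises theorem holds, at every true direction of the coefficient vector, for all but $o(d)$ of the sample sizes proportional to $d$ (Theorem 3.1).
- Under additional conditions on the model it holds at every such sample size (Theorem 3.2). In the Cox model these conditions are automatic.
- If $n/d$ stays above a constant larger than one, the covariance matrix may be unknown (Theorem 4.1).

The proofs do not expand the likelihood. They combine tests with the bound of Barron (1999) on cumulative prediction error, and show that accurate prediction forces the posterior to have the correct mean and no direction of large variance. Several other tools are borrowed. The tests use the linear pilot estimator of Brillinger (1983), with sample splitting and deconvolution as in Sawaya *et al.* (2024). The telescoping argument for Theorem 3.1 is related to the pinning lemma of Montanari (2008). Normality of projections follows Diaconis and Freedman (1984). We pass to single coordinates by rotation invariance, as in Zhao *et al.* (2022). Theorem 3.2 uses the sequential coupling of Marton (1986).

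Sections 2–4 contain the general theorems, and Sections 5–8 apply them to four models. Section 9 discusses limitations. Most lemmas are proved in the appendix.

## 2 Consistency of Posterior

Let the response $Y$ take values in a Euclidean space with a $\sigma$-finite measure $\nu$. The nonparametric part is a conditional $\nu$-density $a(y|t)$, $t\in\mathbb R$, belonging to a class $\mathscr A$. Let $\gamma$ be the standard normal law. Write $P_a$ for the law of $(T,Y)$ when $T\sim\gamma$ and $Y|T\sim a(\cdot|T)$, and $\bar a$ for the marginal density of $Y$. We give $\mathscr A$ the topology of weak convergence of $P_a$.

The data $D_n=(W_1,\dots,W_n)$, $W_i=(X_i,Y_i)$, are i.i.d. with density
$$p_{a,u}(x,y)=\phi_d(x)\,a(y|x^\top u),\qquad \|u\|=1,$$
where $\phi_d$ is the $N(0,I_d)$ density. A known covariance matrix is reduced to this case by a linear transformation. If a model has an unnormalized coefficient $\beta$, we write $\beta=su$ and absorb $s=\|\beta\|$ into $a$. The true $a_0\in\mathscr A$ is fixed, and the true $u_0$ is any unit vector.

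The prior is $\Pi=\tilde\Pi\times\mu$, where $\mu$ is uniform on the sphere and $\tilde\Pi$ may depend on $d$. We write $K$ for Kullback–Leibler divergence, $I$ for mutual information, $\|\cdot\|_1$ for the total variation norm, and $\|\cdot\|$ for the Euclidean or operator norm. Our standing conditions are as follows.

**(A)** For some continuous $\psi$ with $|\psi|\le1$, the functional $c(a)=\mathrm E_a[T\psi(Y)]$ is nonnegative on $\mathscr A$, and $c_0:=c(a_0)>0$.

**(K)** For every $\delta>0$, $\ \inf_d\tilde\Pi\{a:K(P_{a_0},P_a)<\delta\}>0$.

Condition (A) holds if $t\mapsto\mathrm E_a[\psi(Y)|T=t]$ is nondecreasing for all $a$ and nonconstant for $a_0$. Note that $c$ is continuous, $|c|\le1$, and
$$\mathrm E_{a,u}[\psi(Y)X]=c(a)u.\tag{2.1}$$

Rotating all the $X_i$ rotates the posterior. Hence a quantity that is invariant under joint rotation of the $X_i$ and $u_0$ has the same law for each fixed $u_0$ as for $u_0\sim\mu$. We use this freely.

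**THEOREM 2.1.** *Assume* (A) *and* (K)*, and let $\kappa<\infty$. For every neighborhood $\mathscr U$ of $a_0$,*
$$\sup_{d\le\kappa n}\ \sup_{u_0}\ \mathrm E_{a_0,u_0}\,\Pi(a\notin\mathscr U|D_n)\to0\qquad(n\to\infty).$$

The proof rests on two lemmas. Put $M_n^0=\int p_{a_0,u}^n\,d\mu$ and $M_n=\int p^n_{a,u}\,d\Pi$.

**LEMMA 2.1.** *Under* (K)*, $K(M_n^0,M_n)\le n\rho_n$, where $\rho_n\to0$ does not depend on $d$.*

PROOF. Let $F=\{a:K(P_{a_0},P_a)<\delta\}$. Then $M_n$ is at least $\tilde\Pi(F)$ times the marginal density under the prior conditioned on $F$. Joint convexity of $K$ gives $K(M_n^0,M_n)\le n\delta-\log\tilde\Pi(F)$, and $\delta$ is arbitrary. □

**LEMMA 2.2.** *Under* (A)*, there are $\{0,1\}$-valued tests $\Phi_n$ and constants $c_1,c_2>0$ such that, for all $d\le\kappa n$, all $u$ and all $a\notin\mathscr U$,*
$$\mathrm E_{a_0,u}\Phi_n\le c_1e^{-c_2n},\qquad \mathrm E_{a,u}(1-\Phi_n)\le c_1e^{-c_2n}.$$

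Lemma 2.2 is proved in the appendix.

PROOF OF THEOREM 2.1. Let $\mathbb P$ be the Bayesian joint law of $(a,u,D_n)$. Let $\mathbb Q$ be the law obtained by drawing $D_n$ from $M_n^0$ and then $(a,u)$ from the posterior. Then $K(\mathbb Q,\mathbb P)=K(M_n^0,M_n)\le n\rho_n$. Thus every event $F$ satisfies
$$\mathbb Q(F)\log\{1/\mathbb P(F)\}\le n\rho_n+\log2.\tag{2.2}$$
Taking $F=\{a\notin\mathscr U,\ \Phi_n=0\}$ gives $\mathbb Q(F)\to0$. Also $\mathbb Q(\Phi_n=1)\to0$. The expectation in the theorem equals $\mathbb Q(a\notin\mathscr U)$. □

The range of $d$ is optimal, by the next result, which is also proved in the appendix.

**PROPOSITION 2.1.** *For any sequence $d_n$ with $d_n/n\to\infty$, there is a prior in the normal linear model that satisfies* (A) *and* (K) *and whose posterior for $a$ is inconsistent.*

## 3 Normality and Coverage of Posterior

Fix $\kappa>1$, and let $d\to\infty$ with $n=n_d\in[d/\kappa,\kappa d]$. Let $\hat u$ and $\Lambda$ be the posterior mean and covariance matrix of $u$, and put
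$$\hat\sigma^2=\operatorname{tr}\Lambda=1-\|\hat u\|^2 .$$
Let $\hat u^0$ and $\Lambda^0$ be the same quantities for the *oracle* posterior, which uses $\tilde\Pi=\delta_{a_0}$. Put $q_n=\mathrm E\|\hat u^0\|^2$. For fixed $d$, this is nondecreasing in $n$. The oracle mean is a Bayes rule with constant squared error risk $1-q_n$, so it is minimax when $a_0$ is known.

Convergence of a posterior law below means convergence in Kolmogorov distance, in probability.

**DEFINITION 3.1.** The posterior has the *Bernstein–von Mises (BvM) property* along $(n_d)$ if the following hold for every sequence of unit vectors $u_0$.

(a) Let $x\sim N(0,I_d)$ be independent of the data. Given $x$, the posterior law of $x^\top(u-\hat u)/\hat\sigma$ converges to $N(0,1)$. Moreover,
$$x^\top(u_0-\hat u)/\hat\sigma\Rightarrow N(0,1).$$

(b) Let $\ell$ be a nonrandom unit vector for which $\theta_0=\sqrt d\,\ell^\top u_0$ is bounded. Put $\theta=\sqrt d\,\ell^\top u$ and $\hat\theta=\sqrt d\,\ell^\top\hat u/\|\hat u\|^2$. The posterior law of $(\theta-\|\hat u\|^2\hat\theta)/\hat\sigma$ converges to $N(0,1)$. Moreover,
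$$\|\hat u\|(\hat\theta-\theta_0)/\hat\sigma\Rightarrow N(0,1).$$

(c) $\mathrm E\|\hat u-\hat u^0\|^2\to0$.

By (a), equal-tailed credible intervals for a new subject's linear predictor have asymptotically correct coverage. The probability is over the data and the subject, with $u_0$ fixed.

Part (b) applies to individual coordinates. The law $N(\|\hat u\|^2\hat\theta,\hat\sigma^2)$ is the posterior from a $N(0,1)$ prior and one observation $\hat\theta\sim N(\theta,\hat\sigma^2/\|\hat u\|^2)$. Part (b) says that this implied likelihood matches the sampling distribution of $\hat\theta$. The prior does not wash out, but dividing it out gives the valid interval $\hat\theta\pm z_{\alpha/2}\hat\sigma/\|\hat u\|$.

**THEOREM 3.1.** *Assume* (A) *and* (K)*. There are sets $\mathscr N_d$ of $o(d)$ integers, not depending on $u_0$, such that the BvM property holds along every sequence $n_d\in[d/\kappa,\kappa d]\setminus\mathscr N_d$.*

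We use two lemmas, both proved in the appendix.

**LEMMA 3.1.** *Under* (A)*, the BvM property holds along any sequence for which*
$$\Xi_{n,d}:=\mathrm E\big(\|\hat u-\hat u^0\|^2+\|\Lambda\|+\|\Lambda^0\|\big)\to0.$$

**LEMMA 3.2.** *Let $p_\vartheta$ be laws of an observation $W$, and $u(\vartheta)$ unit vectors. Suppose that a vector $\xi(W)$ satisfies $\mathrm E_\vartheta\xi=c(\vartheta)u(\vartheta)$ and $\mathrm E_\vartheta(v^\top\xi)^2\le L^2$ for all unit $v$.*

*For a law $\pi$ of $\vartheta$, let $m(\pi)$ and $\Lambda(\pi)$ be the mean and covariance of $u(\vartheta)$. Put $p_\pi=\int p_\vartheta\,d\pi$ and $\delta(\pi)=\int|c-c_0|\,d\pi$, and let $\pi^w$ be the posterior given $W=w$. Then*
$$c_0\|m(\pi_1)-m(\pi_2)\|\le L\big(2\|p_{\pi_1}-p_{\pi_2}\|_1\big)^{1/2}+\delta(\pi_1)+\delta(\pi_2),\tag{3.1}$$
$$L^2\Big\{\int\|m(\pi^w)\|^2p_\pi(dw)-\|m(\pi)\|^2\Big\}\ge\big(c_0\|\Lambda(\pi)\|-2\delta(\pi)\big)_+^2.\tag{3.2}$$

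By (2.1), Lemma 3.2 applies to our model with $\vartheta=(a,u)$, $\xi=\psi(Y)X$ and $L=1$.

PROOF OF THEOREM 3.1. Take $u_0\sim\mu$. Let $\pi_n$ and $\pi_n^0$ be the posterior and the oracle posterior after $n$ observations. The true conditional law of $W_{n+1}$ given $D_n$ is $p_{\pi_n^0}$. With $N=\lfloor\kappa d\rfloor$, the chain rule and Lemma 2.1 give
$$\sum_{n=0}^{N}\mathrm E\,K(p_{\pi_n^0},p_{\pi_n})=K(M^0_{N+1},M_{N+1})=o(d).$$
Put $\epsilon_n=\mathrm E\|p_{\pi_n^0}-p_{\pi_n}\|_1$. By Pinsker's inequality, the average of $\epsilon_n$ over $n\in[d/\kappa,\kappa d]$ tends to zero. By Theorem 2.1, $\mathrm E\,\delta(\pi_n)\to0$ uniformly on this range. Hence (3.1) shows that the average of $\mathrm E\|m(\pi_n)-m(\pi_n^0)\|$ tends to zero.

Since $\pi_{n+1}=\pi_n^{W_{n+1}}$ and $\|m\|\le1$, inequality (3.2) gives
$$\mathrm E\|m(\pi_{n+1})\|^2-\mathrm E\|m(\pi_n)\|^2\ge\mathrm E\big(c_0\|\Lambda(\pi_n)\|-2\delta(\pi_n)\big)_+^2-\epsilon_n .$$
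The left sides sum to at most one. Therefore the average of $\mathrm E\|\Lambda(\pi_n)\|$ tends to zero. The same argument applies to the oracle.

Thus the average $\bar\Xi_d$ of $\Xi_{n,d}$ tends to zero. Take $\mathscr N_d=\{n:\Xi_{n,d}>\bar\Xi_d^{1/2}\}$ and apply Lemma 3.1. □

REMARK 3.1. The variance in (b) is optimal among rotation equivariant procedures. Let $w$ be an equivariant unit vector estimator with $w^\top u_0$ bounded below by a positive constant. The argument for (b) shows that $\sqrt d\,\ell^\top w/w^\top u_0$ is asymptotically normal about $\theta_0$ with variance $(w^\top u_0)^{-2}-1$. By (10.2), $w^\top u_0\le\|\hat u\|+o_P(1)$. So this variance is at least $\hat\sigma^2/\|\hat u\|^2-o_P(1)$. The comparison includes ridge-penalized M-estimators with an estimated link.

We next remove the exceptional sample sizes. For a Markov kernel $\Gamma$ on the response space, let $\Gamma a$ denote the conditional law obtained by passing $Y$ through $\Gamma$.

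**THEOREM 3.2.** *Assume* (A)*,* (K) *and the following:*

(i) *for some $\lambda>0$ and $B<\infty$, $\ \mathrm E_a\{a(Y|T)/\bar a(Y)\}^\lambda\le B$ on a neighborhood of $a_0$;*

(ii) *$\inf_\Gamma\|P_{\Gamma a_0}-P_a\|_1\to0$ as $a\to a_0$ in $\mathscr A$;*

(iii) *$\lim_{\eta\downarrow0}\limsup_{d}\,(q_{n+\lceil\eta n\rceil}-q_{n-\lceil\eta n\rceil})=0$, where $n=n_d$.*

*Then the BvM property holds along $(n_d)$. Condition* (iii) *holds for every sequence $n_d\in[d/\kappa,\kappa d]$ if $a_0(y|t)$ is log-concave in $t$ and*
$$J:=\int K\big(a_0(\cdot|t),a_0(\cdot|0)\big)\,d\gamma(t)<\infty.$$

Condition (iii) does not involve $\tilde\Pi$. It says that the oracle risk has no jump at the given ratio $n/d$. The proof of the theorem simulates the semi-parametric and oracle experiments from each other, and needs four lemmas from the appendix.

**LEMMA 3.3.** *Given a random $\vartheta$, let sequences $S=(S_i)_{i\le n}$ and $\tilde S=(\tilde S_i)_{i\le n}$ have one-step laws $s_i=\mathcal L(S_i|\vartheta,S_{<i})$ and $\tilde s_i=\mathcal L(\tilde S_i|\vartheta,\tilde S_{<i})$. Let $p_\vartheta$ and $p_*$ be densities with $\int p_\vartheta(p_\vartheta/p_*)^\lambda\le B$. Suppose that*
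$$\sum_i\mathrm E\|s_i-p_\vartheta\|_1=o(n),\qquad\sum_i\mathrm E\,K(\tilde s_i,p_\vartheta)=o(n).$$
*Then $\tilde S$ can be generated from $(\vartheta,S)$ by independent randomization, with its prescribed law given $\vartheta$, so that $I(\vartheta;\tilde S|S,Z)=o(n)$. Here $Z$ is any variable defined before the randomization.*

**LEMMA 3.4.** *Let $\vartheta$ include $(a,u)$. Let $\vartheta,\zeta,W_1,\dots,W_{n+k}$ have any joint law under which $\zeta$ is conditionally independent of $W_{>n}$ given $(\vartheta,W_{\le n})$. Suppose that $\mathrm E|c(a)-c_0|\to0$ and*
$$I(\vartheta;\zeta|W_{\le n})=o(k),\qquad\sum_{i>n}\mathrm E\|\mathcal L(W_i|\vartheta,W_{<i})-p_{a,u}\|_1=o(k).$$
*Then $\mathrm E\|\mathrm E(u|\zeta)\|^2\le\mathrm E\|\mathrm E(u|W_{\le n+k})\|^2+o(1)$.*

**LEMMA 3.5.** *Under* (ii)*, for each $\delta>0$ there is a kernel $\Gamma$ with $\limsup_{a\to a_0}\|P_{\Gamma a}-P_{a_0}\|_1\le\delta$.*

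**LEMMA 3.6.** *If $a_0(y|t)$ is log-concave in $t$, $n\asymp d$ and $d$ is large, then $q_{n+k}-q_n\le3\{\log n+(k+1)J\}/d$.*

PROOF OF THEOREM 3.2. The last assertion follows from Lemma 3.6. For the first, fix $\eta\in(0,1/2)$ and put $k=\lceil\eta n\rceil$. Let $\mathbb P$ and $\mathbb Q$ be as in Section 2.

*Upper bound.* We show that, for any binary function $\iota$ of $(u,D_n)$,
$$\mathrm E_{\mathbb Q}\|\mathrm E_{\mathbb Q}(u|D_n,\iota)\|^2\le q_{n+k}+o(1).\tag{3.3}$$
Let $\mathbb Q_a$ and $\mathbb P_a$ be the conditional laws given $a$. The density $d\mathbb Q_a/d\mathbb P_a$ is proportional to $M_n^0/M_n$, which is rotation invariant. Hence $u\sim\mu$ under $\mathbb Q_a$.

We have $\mathrm E_{\mathbb Q}K(\mathbb Q_a,\mathbb P_a)\le n\rho_n$. By this and Theorem 2.1, there are sets $\mathscr A_d$ shrinking to $a_0$, with $\mathbb Q(a\in\mathscr A_d)\to1$, on which $K(\mathbb Q_a,\mathbb P_a)=o(n)$ uniformly. Fix any sequence $a=a_d\in\mathscr A_d$.

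Draw $u\sim\mu$, and draw $W_1,\dots,W_{n+k}$ i.i.d. from $p_{a_0,u}$. By (ii), we may pass the first $n$ responses through a kernel to obtain $S_1,\dots,S_n$ with $\|s_i-p_{a,u}\|_1\to0$. Let $\tilde S$ have the law of $D_n$ given $u$ under $\mathbb Q_a$. By the chain rule, $\sum_i\mathrm EK(\tilde s_i,p_{a,u})=K(\mathbb Q_a,\mathbb P_a)$.

Lemma 3.3 applies with $\vartheta=u$ and $p_*=\phi_d\,\bar a$. For $\zeta=(S,\tilde S,\iota(u,\tilde S))$ it gives
$$I(u;\zeta|W_{\le n})\le I(u;S|W_{\le n})+I(u;\tilde S|S,W_{\le n})+\log2=o(n),$$
since the first term vanishes. Apply Lemma 3.4, in which the nonparametric part is now the constant $a_0$. It yields
$$\mathrm E_{\mathbb Q_a}\|\mathrm E_{\mathbb Q_a}(u|D_n,\iota)\|^2\le\mathrm E\|\mathrm E(u|\zeta)\|^2\le q_{n+k}+o(1).$$
The sequence $a_d$ was arbitrary, so this bound is uniform on $\mathscr A_d$. Integrating over $a$ and using Jensen's inequality proves (3.3).

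*Lower bound.* Toss a fair coin. On heads, draw $(a,u,D_n)$ from $\mathbb Q$. On tails, set $a=a_0$ and draw $u\sim\mu$ and $D_n\sim p_{a_0,u}^n$. In both cases $u\sim\mu$ and $D_n\sim M_n^0$. Hence $\mathrm E(u|D_n)=(\hat u+\hat u^0)/2$.

Let $\vartheta$ consist of $(a,u)$ and the coin. The chain rule and Pinsker's inequality give
$$\sum_{i\le n}\mathrm E\|\mathcal L(W_i|\vartheta,W_{<i})-p_{a,u}\|_1=o(n).$$
By Lemma 3.5 and Theorem 2.1, there are kernels $\Gamma_d$ with $\mathrm E\|P_{\Gamma_da}-P_{a_0}\|_1\to0$. Pass the first $n-k$ responses through $\Gamma_d$ to obtain $S$. By convexity of the norm, $\sum_i\mathrm E\|s_i-p_{a_0,u}\|_1=o(n)$.

Lemma 3.3, with $p_*=\phi_d\,\bar a_0$, produces $\tilde S_1,\dots,\tilde S_{n-k}$ that are i.i.d. from $p_{a_0,u}$ given $\vartheta$. The pair $\zeta=(S,\tilde S)$ satisfies $I(\vartheta;\zeta|W_{\le n-k})=o(n)$. Lemma 3.4 now gives
$$q_{n-k}=\mathrm E\|\mathrm E(u|\tilde S)\|^2\le\mathrm E\|(\hat u+\hat u^0)/2\|^2+o(1).\tag{3.4}$$

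*Conclusion.* By (3.3) with constant $\iota$, (3.4) and the parallelogram law,
$$\mathrm E\|\hat u-\hat u^0\|^2=2\mathrm E\|\hat u\|^2+2q_n-\mathrm E\|\hat u+\hat u^0\|^2\le4(q_{n+k}-q_{n-k})+o(1).$$
Letting $\eta\downarrow0$ shows that the left side tends to zero. Hence $\mathrm E\|\hat u\|^2=q_n+o(1)$. Then (3.3) and (iii) give $\mathrm E_{\mathbb Q}\|\mathrm E_{\mathbb Q}(u|D_n,\iota)-\hat u\|^2\to0$.

Let $v$ be a leading unit eigenvector of $\Lambda$, and take $\iota=1\{v^\top(u-\hat u)>0\}$. Then
$$\mathrm E\|\Lambda\|\le2\mathrm E_{\mathbb Q}|v^\top(u-\hat u)|=2\mathrm E_{\mathbb Q}\big|v^\top\{\mathrm E_{\mathbb Q}(u|D_n,\iota)-\hat u\}\big|\to0.$$
The case $\tilde\Pi=\delta_{a_0}$ gives $\mathrm E\|\Lambda^0\|\to0$. Lemma 3.1 completes the proof. □

REMARK 3.2. Suppose that $Y$ is a randomized function of $sT+\xi$, where $\xi$ is independent of $T$, has density at most $L$, and $s^2+\mathrm E\xi^2\le L$. Then the bound in (i) holds with $\lambda=1/2$. Indeed, by the data processing inequality it suffices to take $Y=sT+\xi$. The expectation is then at most $L^{1/2}\int\bar a^{1/2}\le\{\pi L(1+L)\}^{1/2}$, by the Cauchy–Schwarz inequality with weight $1+y^2$.

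## 4 Unknown Covariance Matrix

Now let $X_i\sim N(0,\Sigma)$, with $\Sigma$ nonsingular and unknown. Let $Y_i|X_i\sim a(\cdot|X_i^\top b)$, where the true coefficient satisfies $b_0^\top\Sigma b_0=1$. Let $\mathbf X$ be the $n\times d$ design matrix and $V$ its column space.

Given $\mathbf X$, define the prior of $b$ by $\mathbf Xb=R\tau$. Here $R^2\sim\chi^2_n$, $\tau$ is uniform on the unit sphere of $V$, and $R$, $\tau$ and $a$ are independent. This is the $g$-prior of Zellner (1986) with a modified radial law, and it does not involve $\Sigma$. Let $\hat\tau$ be the posterior mean of $\tau$.

**THEOREM 4.1.** *Assume* (A) *and* (K)*. Let $1<\kappa_1<\kappa_2$, and let $d\to\infty$ with $n\in[\kappa_1d,\kappa_2d]$. Then the posterior of $a$ is consistent, uniformly in $(\Sigma,b_0)$.*

*The following also holds outside a set of $o(d)$ sample sizes that does not depend on $(\Sigma,b_0)$. Let $\ell\ne0$ be nonrandom with $d(\ell^\top b_0)^2/\ell^\top\Sigma^{-1}\ell$ bounded. Put*
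$$z=\mathbf X(\mathbf X^\top\mathbf X)^{-1}\ell,\qquad\theta=\sqrt{d/n}\,\frac{\ell^\top b}{\|z\|},\qquad\hat\theta=\frac{\sqrt d\,z^\top\hat\tau}{\|z\|\,\|\hat\tau\|^2},$$
*and let $\theta_0$ be the value of $\theta$ at $b_0$. Then both conclusions of Definition* 3.1(b) *hold, with $\hat\tau$ in place of $\hat u$ and $\hat\sigma^2=1-\|\hat\tau\|^2$.*

A linear change of the covariates, with the corresponding changes of $b_0$ and $\ell$, leaves $V$, $\mathbf Xb_0$ and $z$ unchanged. So we may take $\Sigma=I$. For data drawn from $p_{a,u}$, put $\mathbf T=\mathbf Xu$, $R=\|\mathbf T\|$, $\tau=\mathbf T/R$ and $G_n=(V,Y_1,\dots,Y_n)$. The following facts are proved in the appendix.

**LEMMA 4.1.** (a) *Given $V$, the pair $(R,\tau)$ has the prior law specified above.*

(b) *For $n\ge\kappa_1d$, the tests of Lemma* 2.2 *can be taken to be functions of $G_n$.*

(c) *Let $w=\mathbf X(\mathbf X^\top\mathbf X)^{-1}X_{n+1}$ and $\xi=\sqrt n\,\psi(Y_{n+1})w$. Then $G_{n+1}$ is equivalent to $(G_n,w,Y_{n+1})$. Given $(a,\mathbf T,G_n)$, for unit $v\in V$,*
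$$\mathrm E\,\xi=c(a)\frac{\sqrt n}{R}\,\tau,\qquad\mathrm E(v^\top\xi)^2\le\frac n{R^2}+\frac{n(1+R^{-2})}{n-d-1}.$$

PROOF OF THEOREM 4.1. By Lemma 4.1(a), the posterior of $(a,\mathbf Xb)$ is the conditional law $\pi_n$ of $(a,\mathbf T)$ given $G_n$ in the Bayesian model of Section 2. The bound of Lemma 2.1 holds for the laws of $G_n$, by data processing. With Lemma 4.1(b), the proof of Theorem 2.1 gives consistency.

Next repeat the proof of Theorem 3.1 for the nested data $G_n$, using $\vartheta=(a,\mathbf T)$ and Lemma 4.1(c). Two adjustments are needed.

First, for each $\eta>0$, the event $|R/\sqrt n-1|>\eta$ has exponentially small prior probability. By (2.2), its expected posterior probability tends to zero. Condition both posteriors on its complement, with $\eta\to0$ slowly. Lemma 3.2 then applies with bounded $L$ and $\mathrm E\,\delta(\pi)\to0$. This conditioning changes the other terms of (3.1) and (3.2) by $o(1)$ in mean. Indeed, $m(\pi)$, $\Lambda(\pi)$, $p_\pi$ and
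$$\int\|m(\pi^w)\|^2dp_\pi=1-\min_{\|f\|\le1}\mathrm E_\pi\|\tau-f(W)\|^2$$
are Lipschitz functions of $\pi$ in total variation.

Second, $\tau=\tau_n$ changes with $n$. If $t$ is the last coordinate of $\tau_{n+1}$, then $\|\tau_{n+1}-(\tau_n,0)\|^2\le2t^2$. By exchangeability, the expected posterior mean of $t^2$ is $1/(n+1)$. So each step of the telescoping sum has an additional error $O(n^{-1/2})$.

It follows that the analogue of $\Xi_{n,d}$ for $\tau$ tends to zero outside $o(d)$ sample sizes. It remains to apply the proof of Lemma 3.1 within $V$. Let $\tau_0$ be the true value of $\tau$. That proof needs three facts.

1. *$\|\hat\tau\|$ is bounded below.* The projection of $n^{-1/2}(\psi(Y_i))_{i\le n}$ onto $V$ has norm at most one, and its inner product with $\tau_0$ tends to $c_0$. Now use (10.2).
2. *$\|\hat\tau-\tau_0\|$ is bounded below.* The singular values of $\mathbf X/\sqrt n$ are bounded away from zero and infinity in probability. So it suffices to apply (10.3) to the estimator $\sqrt n(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\hat\tau$.
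3. *The contrast has a uniform direction.* Given $(G_n,\mathbf T)$, the law of $z$ is invariant under rotations of $V$ that fix $\tau_0$. Also $\theta_0=O_P(1)$, by the assumption on $\ell$ and the singular value bounds.

Finally, $\theta=(R/\sqrt n)\sqrt d\,z^\top\tau/\|z\|$, and $R/\sqrt n\to1$ under both the truth and the posterior. □

## 5 Multiple Regression

In Sections 5–8 the covariates are again $N(0,I_d)$. In Sections 5, 7 and 8, $\beta=su$ and $s_0=\|\beta_0\|>0$ is fixed. The prior of $s$ is independent of the other parameters, and gives each open interval in $(0,\infty)$ a positive probability bounded below in $d$. An example is $\beta|\sigma\sim N(0,\sigma^2I/d)$, with a positive prior density for $\sigma$.

In these models $s$ turns out to be consistent. Hence the coverage statement for $x^\top u$ also holds for $x^\top\beta$. We say that the BvM property holds *for most $n$* if the conclusion of Theorem 3.1 holds.

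Let $Y=X^\top\beta+\varepsilon$, where $\varepsilon$ is independent of $X$ and has density $f$. The intercept is part of $f$. Let $f=\varphi_h*P$ be a normal location mixture with bandwidth $h$, under any prior on $(h,P)$.

**THEOREM 5.1.** *Suppose that $\tilde\Pi\{K(f_0,f)<\delta\}>0$ for all $\delta>0$. If $d=O(n)$, the posterior of $(\|\beta\|,f)$ is consistent, with the weak topology for $f$. The BvM property holds for most $n$. If also $f_0$ is log-concave and $h\ge h_0>0$ under the prior, it holds for all $n\asymp d$.*

PROOF. Condition (A) holds with $\psi=\tanh$. The function $\log f(y)+y^2/(2h^2)$ is convex. Hence
$$\tfrac12\{\log f(y-x)+\log f(y+x)\}\ge\log f(y)-x^2/(2h^2).$$
Taking $x=(s-s_0)T$ gives $K(P_{a_0},P_a)\le K(f_0,f)+(s-s_0)^2/(2h^2)$. This implies (K).

The characteristic function of $P_a$ at $(\omega,\xi)$ is $e^{-(\omega+s\xi)^2/2}\hat f(\xi)$. Compare its values at $\omega=0$ and $\omega=1$, for a small $\xi\ne0$. This shows that $a\to a_0$ forces $s\to s_0$, and then $f\to f_0$ weakly. Theorems 2.1 and 3.1 apply.

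For the last claim, restrict $\mathscr A$ to densities $\varphi_{h_0}*P$. This class is weakly closed, so it contains $f_0$. On it, weak convergence implies $L_1$ convergence, by Scheffé's lemma. This gives (ii) of Theorem 3.2. Remark 3.2 gives (i), and $J\le s_0^2/(2h_0^2)$. □

REMARK 5.1. Wu and Ghosal (2008b) give conditions on $f_0$ under which Dirichlet mixtures of normals satisfy the hypothesis. Symmetry of $f_0$ is not needed.

## 6 Generalized Linear Models with Unknown Link Functions

Let $Y|X$ follow a regular one-parameter natural exponential family with mean $g(X^\top u)$. The link $g$ is nondecreasing, and $g_0$ is not constant.

**THEOREM 6.1.** *Suppose that one of the following holds:*

(1) *all links take values in a fixed compact subinterval of the mean space, and $g_0$ is in the support of the prior for convergence in $\gamma$-measure;*

(2) *$Y$ is binary, $g_0$ is a continuous distribution function with $0<g_0<1$, and $g$ has a Dirichlet process prior whose base measure $\alpha$ has full support and satisfies $\int\{\alpha(-\infty,t]\,\alpha(t,\infty)\}^{-1}d\gamma(t)<\infty$.*

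*If $d=O(n)$, the posterior of $g(t)$ is consistent at each continuity point of $g_0$. The BvM property holds for most $n$, and along every sequence satisfying* (iii) *of Theorem* 3.2. *In case* (2) *it holds for all $n\asymp d$ if $g_0$ is a logistic or normal distribution function.*

PROOF. The expectation of $\tanh Y$ is a continuous, strictly increasing function $m$ of the mean. This gives (A).

If $a\to a_0$, the bounded monotone functions $m\circ g$ converge to $m\circ g_0$ weakly in $L_2(\gamma)$, and hence at continuity points. So $g\to g_0$ at those points. Scheffé's lemma gives $\|P_a-P_{a_0}\|_1\to0$, which implies (ii).

In case (1), $a(y|t)/\bar a(y)\le c_1e^{c_1|y|}$, and $|Y|$ has a uniformly bounded exponential moment. Thus (i) holds for small $\lambda$. Condition (K) follows by dominated convergence.

In case (2), (i) holds with $\lambda=1$ and $B=2$. To verify (K), fix $\delta>0$ and a large $L$. The event $F=\{\sup_{|t|\le L}|g-g_0|\le\eta\}$ has positive probability for every $\eta>0$. Choose $\eta$ so that, on $F$, the interval $[-L,L]$ contributes less than $\delta/2$ to the divergence. Also require $g_0(-L)/2\le g(-L)\le1/2$, and the corresponding bounds for $1-g(L)$.

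For $t<-L$, the ratio $g(t)/g(-L)$ is independent of $F$ and has a beta law. Its negative logarithm has mean at most $c_1/\alpha(-\infty,t]$. On $F$, the divergence at $t$ is at most
$$-g_0(t)\log g(t)-\log\{1-g(t)\}\le-\log\{g(t)/g(-L)\}+2.$$
The right tail is handled in the same way. For large $L$, the two tails therefore contribute less than $\delta/4$ in conditional mean given $F$. Markov's inequality gives (K).

For logistic and normal $g_0$, both $g_0$ and $1-g_0$ are log-concave, and $J<\infty$. Theorems 2.1, 3.1 and 3.2 apply. □

REMARK 6.1. Any multiple of a logistic distribution is an admissible base measure in (2).

## 7 Cox Proportional Hazard Model

Let the lifetime have hazard $h(z)e^{X^\top\beta}$, and put $H(z)=\int_0^zh$. The censoring time $C$ is independent of $X$ and the lifetime. It has a density, a survival function $\bar G$, and upper endpoint $z^*\le\infty$. We observe $Y=(Z,\Delta)$, the censored time and the event indicator. Hazards are locally integrable on $[0,z^*)$, and $H_0$ is not identically zero there.

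Put $w(z)=\mathrm E_{a_0}[e^{s_0T}1\{Z\ge z\}]$ and
$$\mathcal K(h)=\int_0^{z^*}\{h_0\log(h_0/h)-h_0+h\}\,w .$$
This is $K(P_{a_0},P_a)$ when $s=s_0$.

**THEOREM 7.1.** *Suppose that $\tilde\Pi\{\mathcal K(h)<\delta\}>0$ for all $\delta>0$. If $d=O(n)$, the posterior of $(\|\beta\|,H(z))$ is consistent for each $z<z^*$. The BvM property holds along every sequence with $n\asymp d$.*

PROOF. Condition (A) holds with $\psi=e^{-|Z|}$. With expectations under $P_{a_0}$,
$$K(P_{a_0},P_a)=\mathcal K(h)+(s_0-s)\mathrm E[\Delta T]+\mathrm E[H(Z)(e^{sT}-e^{s_0T})].$$
Suppose that $\mathcal K(h)<\infty$. Since $x-1-\log x\ge x/2-\log2$ and $\int h_0w\le1$, we have $\mathrm E[H(Z)e^{s_0T}]=\int hw<\infty$. The function $\mathrm E[H(Z)|T=t]$ is nonincreasing, and hence bounded for $t\ge0$. By dominated convergence, the divergence tends to $\mathcal K(h)$ as $s\downarrow s_0$. So for some $j$, a set of $h$ of positive probability has divergence below $\delta$ for all $s\in(s_0,s_0+1/j)$. This proves (K).

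For an interval $F$ and $z<z^*$,
$$\mathrm E_a\big[1\{T\in F,\ Z\le z\}\,\Delta/\bar G(Z)\big]=\int_F\{1-\exp(-H(z)e^{st})\}\,d\gamma(t).$$
The left side is continuous at $a_0$. By monotonicity in $t$, $a\to a_0$ implies $H(z)e^{st}\to H_0(z)e^{s_0t}$ for every $t$. Thus $H(z)\to H_0(z)$ and $s\to s_0$. Theorem 2.1 gives consistency.

We now check the conditions of Theorem 3.2. The lifetime is $H^{-1}(Ee^{-sT})$, where $E$ is standard exponential and $H^{-1}$ is the generalized inverse. Thus $Y$ is a randomized function of $sT-\log E$, and Remark 3.2 gives (i).

For (ii), let $(Z,\Delta)$ be generated under $a_0$ from $U=Ee^{-s_0T}$ and $C$. The conditional law of $C$ given $(Z,\Delta,T)$ does not involve $T$, so a kernel can sample $C$. If $\Delta=1$, let the kernel output the time $H^{-1}(H_0(Z))$ censored at $C$. Otherwise let it output $(C,0)$.

This output equals $H^{-1}(U)$ censored at $C$, unless $H_0(C)<U\le H(C)$. The probability of that event tends to zero as $a\to a_0$. Replacing $s_0$ by $s$ changes the law of $(T,U)$ by $o(1)$ in total variation. This proves (ii).

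Finally, $\log a_0(y|t)$ equals $\Delta s_0t-H_0(Z)e^{s_0t}$ plus a function of $y$, so it is concave in $t$. By data processing, $J\le\mathrm E(s_0T-1+e^{-s_0T})<\infty$. □

REMARK 7.1. Let $z^*<\infty$, and let $\log h_0$ be continuous on $[0,z^*]$. The hypothesis then holds for any prior on $\log h$ with full support in the uniform norm, such as Brownian motion started at an independent normal value.

## 8 Accelerated Failure Time Model

Let the log lifetime be $X^\top\beta+\varepsilon$, with $\varepsilon\sim f$ independent of $X$. It is censored by an independent variable that has a density and is unbounded above. As in Wu and Ghosal (2008a), we use a Weibull mixture prior. On the log scale it is
$$f(y)=\int k_\alpha(y-z)\,dP(z),\qquad k_\alpha(x)=\alpha\exp(\alpha x-e^{\alpha x}),$$
with a prior on $(\alpha,P)$.

**THEOREM 8.1.** *Suppose that $\int f_0|\log f_0|<\infty$ and $\tilde\Pi\{K(f_0,f)<\delta\}>0$ for all $\delta>0$. If $d=O(n)$, the posterior of $(\|\beta\|,f)$ is consistent, with the weak topology for $f$. The BvM property holds for most $n$.*

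PROOF. Condition (A) holds with $\psi$ the hyperbolic tangent of the censored log time. Weight the uncensored observations by the reciprocal of the censoring survival function, as in Section 7. This shows that $a\to a_0$ implies weak convergence in the uncensored model. As in Section 5, $s\to s_0$ and $f\to f_0$.

Censoring decreases divergence, so it suffices to check (K) without it. Let $\pi_y(dz)=k_\alpha(y-z)\,dP(z)/f(y)$ and $m(y)=\int e^{\alpha(y-z)}d\pi_y$. Jensen's inequality gives
$$\tfrac12\{\log f(y-x)+\log f(y+x)\}\ge\log f(y)-(\cosh\alpha x-1)\,m(y).$$
Since $e^v\le2(e^v-v)$ and $\int\log k_\alpha(y-z)\,d\pi_y\ge\log f(y)$, we have $m\le2\log(\alpha/f)$. Hence $\int f_0m<\infty$ whenever $K(f_0,f)<\infty$. Therefore
$$K(P_{a_0},P_a)\le K(f_0,f)+\big(e^{\alpha^2(s-s_0)^2/2}-1\big)\int f_0m,$$
which implies (K). Theorems 2.1 and 3.1 apply. □

## 9 Discussion

In fixed dimension, the Kullback–Leibler property and tests for weak neighborhoods give consistency. With proportionally many Gaussian covariates, the same two ingredients also give normality and frequentist calibration at most sample sizes. The reason is that the nonparametric prior costs $o(n)$ in divergence, whereas a persistent error in the posterior mean of the coefficients would cost a multiple of $n$ in prediction.

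The results have three main limitations. First, we rely on Gaussian covariates and an invariant prior to obtain statements at every true direction. Second, we give no rates of convergence. Third, we have not removed the exceptional sample sizes for the mixtures of Section 5 with arbitrarily small bandwidth, for the model of Section 8, or for an unknown covariance matrix. We do not know whether exceptions occur in those cases.

## 10 Appendix

PROOF OF LEMMA 2.2. Consider the functionals $\mathrm E_a[f(Y)e^{i\omega T}]$, with $\omega$ rational and $f$ in a countable dense subset of the unit ball of $C_0$. If they all converge to their values at $a_0$ along a sequence, the laws $P_a$ are tight and have $P_{a_0}$ as their only limit point. Hence there are $\epsilon>0$ and finitely many such functionals $F_j$, with parameters $(f_j,\omega_j)$, such that
$$\max_j|F_j(a)-F_j(a_0)|\le3\epsilon\quad\Longrightarrow\quad a\in\mathscr U.$$

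Let $m=\lfloor n/2\rfloor$, $v=m^{-1}\sum_{i\le m}\psi(Y_i)X_i$, $A=v^\top u$ and $T_i=X_i^\top u$. Then $A$ is an average of uniformly sub-Gaussian variables with mean $c(a)$. Given the $(T_i,Y_i)$, the vector $v-Au$ is centered normal with covariance at most $I/m$. So there is $L=L(\kappa)$ such that, for each $\eta\in(0,1)$,
$$|A-c(a)|\le\eta,\qquad\|v\|\le L,\tag{10.1}$$
except with probability exponentially small in $n$, uniformly in $a$, $u$ and $d$.

For $i>m$ put $S_i=v^\top X_i$, and let $\mathrm{Av}$ denote averaging over these $i$. Given $v$, the pairs $(S_i,Y_i)$ are i.i.d. copies of $(AT+(\|v\|^2-A^2)^{1/2}G,\,Y)$, where $G$ is an independent standard normal variable. Except with exponentially small probability, $\mathrm{Av}\,S^2$, $\mathrm{Av}\,\psi(Y)S$ and $\mathrm{Av}\,f_j(Y)e^{i\omega_jS/c_0}$ are therefore within $\eta$ of
$$\|v\|^2,\qquad Ac(a),\qquad e^{-\omega_j^2(\|v\|^2-A^2)/(2c_0^2)}\,\mathrm E_a[f_j(Y)e^{i\omega_jAT/c_0}],$$
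respectively. Define
$$\hat F_j=\exp\{\omega_j^2(\mathrm{Av}\,S^2-c_0^2)/(2c_0^2)\}\ \mathrm{Av}\,f_j(Y)e^{i\omega_jS/c_0}.$$
Accept if $|\mathrm{Av}\,\psi(Y)S-c_0^2|\le2\eta$ and $\max_j|\hat F_j-F_j(a_0)|\le2\epsilon$.

Work outside the exceptional events. The first inequality holds when $a=a_0$. For any $a$ it implies $|c(a)-c_0|\le4\eta/c_0$, because $c(a)\ge0$. For small $\eta$ this gives $\max_j|\hat F_j-F_j(a)|\le\epsilon$. Thus the test accepts under $a_0$, and acceptance implies $a\in\mathscr U$. □

PROOF OF PROPOSITION 2.1. Let $a_0(\cdot|t)=N(t,1)$, $a_*(\cdot|t)=N(0,2)$ and $a_j(\cdot|t)=N(t,1+1/j)$. Let $M_n^*$ and $M_n^j$ be the corresponding marginal densities. For independent $u,\tilde u\sim\mu$, Mehler's formula gives
$$\int\frac{(M_n^0)^2}{M_n^*}=\mathrm E(1-u^\top\tilde u/2)^{-n}\le\mathrm Ee^{n|u^\top\tilde u|}\le2e^{n^2/(2d)}=:e^{n\eta_n},$$
where $\eta_n\to0$. By Markov's inequality, $M_n^*/M_n^0\ge e^{-n\sqrt{\eta_n}}$ with probability tending to one.

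Choose $J_n\to\infty$ with $J_n\le n^{1/4}/2$ and $J_n^2\sqrt{\eta_n}\to0$. Give $a_j$ prior mass $w_j>0$, where $\sum_j w_j\le1/2$ and $\sum_{j>J_n}w_j\le e^{-n}$ for all $n$. Give $a_*$ the remaining mass. Conditions (A) and (K) hold.

The event $F_n=\{|n^{-1}\sum Y_i^2-2|\le n^{-1/4}\}$ has probability tending to one under $a_0$. For $j\le J_n$, it has probability at most $e^{-c_1n/J_n^2}$ under $a_j$. Hence
$$\mathrm E\Big[1_{F_n}\sum_jw_jM_n^j/M_n^0\Big]\le e^{-c_1n/J_n^2}+e^{-n}=o\big(e^{-n\sqrt{\eta_n}}\big).$$
The posterior mass of $a_*$ therefore tends to one. □

PROOF OF LEMMA 3.1. Part (c) is immediate. Take $u_0\sim\mu$. For any data-dependent $w$ with $\|w\|\le1$,
$$\mathrm E|w^\top(u_0-\hat u)|\le(\mathrm E\|\Lambda^0\|)^{1/2}+\mathrm E\|\hat u-\hat u^0\|\to0.\tag{10.2}$$
With $w=\hat u$, this gives $u_0^\top\hat u=\|\hat u\|^2+o_P(1)$, and so $\|u_0-\hat u\|^2=\hat\sigma^2+o_P(1)$. With $w=v/\|v\|$, for $v$ as in (10.1), it shows that $\|\hat u\|$ is bounded away from zero in probability.

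We next show that there is $\epsilon>0$ such that every estimator $\tilde u$ satisfies
$$\Pr(\|\tilde u-u_0\|\le\epsilon)\to0.\tag{10.3}$$
Choose $L\ge1$ with $P_{a_0}\{a_0(Y|T)>L\bar a_0(Y)\}<1/(4\kappa)$. With probability tending to one, the set of indices at which this inequality holds has at most $d/2$ elements.

Fix a possible such set $F$. Replace the $Y_i$, $i\notin F$, by independent draws from $\bar a_0$. On the event that the set equals $F$, this change of measure costs a factor of at most $L^n$. Let $N$ project onto the orthogonal complement of $\{X_i:i\in F\}$, and let $r\ge d/2$ be its rank.

Under the new law, given the data and $u_0-Nu_0$, the vector $Nu_0$ is uniform on a sphere. It lies within $\epsilon$ of $N\tilde u$ with probability at most $(c_1\epsilon/\|Nu_0\|)^{r-1}$. The beta law of $\|Nu_0\|^2$ gives $\Pr(\|Nu_0\|\le\sqrt\epsilon)\le(c_1\sqrt\epsilon)^r$. Summing over $F$ gives the bound $2(2L)^n(c_1\sqrt\epsilon)^{d/2-1}$, which tends to zero for small $\epsilon$. This proves (10.3). Hence $\hat\sigma$ is also bounded away from zero in probability.

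These statements about $\hat u$ are rotation invariant, so they hold for each fixed $u_0$. Given the data, $x^\top(u_0-\hat u)/\hat\sigma$ is centered normal with variance $1+o_P(1)$. This is the second claim of (a).

Let $\xi,\tilde\xi$ be independent posterior draws of $(u-\hat u)/\hat\sigma$. Then
$$\|\xi\|^2-1=-2\hat u^\top(u-\hat u)/\hat\sigma^2,\qquad\mathrm E[(\xi^\top\tilde\xi)^2|D_n]\le\|\Lambda\|/\hat\sigma^2 .$$
So $\|\xi\|^2\to1$ and $\xi^\top\tilde\xi\to0$ in probability. Let $\chi(t)$ be the posterior characteristic function of $x^\top\xi$. Integrating over $x$,
$$\mathrm E\chi(t)=\mathrm Ee^{-t^2\|\xi\|^2/2}\to e^{-t^2/2},\qquad\mathrm E|\chi(t)|^2=\mathrm Ee^{-t^2\|\xi-\tilde\xi\|^2/2}\to e^{-t^2}.$$
Thus $\mathrm E|\chi(t)-e^{-t^2/2}|\to0$. This expectation is at most $|t|+t^2/2$. Esseen's smoothing inequality and dominated convergence give the first claim of (a).

For (b), put $N=I-u_0u_0^\top$. By invariance under rotations fixing $u_0$, we may replace $\sqrt d\,\ell$ by $\theta_0u_0+\lambda Nx$, where $\lambda=(d-\theta_0^2)^{1/2}/\|Nx\|\to1$ in probability. Then
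$$\theta-\|\hat u\|^2\hat\theta=\lambda x^\top(u-\hat u)+(\theta_0-\lambda x^\top u_0)\,u_0^\top(u-\hat u).$$
The posterior variance of $u_0^\top u$ is at most $\|\Lambda\|$, so the last term is negligible. The first claim follows from (a).

Finally, $\|\hat u\|^2\hat\theta=\theta_0u_0^\top\hat u+\lambda x^\top N\hat u$, and $\|N\hat u\|^2=\|\hat u\|^2\hat\sigma^2+o_P(1)$. This gives the second claim. □

PROOF OF LEMMA 3.2. For unit $v$, the Cauchy–Schwarz inequality gives
$$\Big|\int v^\top\xi\,d(p_{\pi_1}-p_{\pi_2})\Big|^2\le2L^2\|p_{\pi_1}-p_{\pi_2}\|_1 .$$
Also $\|\int\xi\,dp_\pi-c_0m(\pi)\|\le\delta(\pi)$. These imply (3.1).

For (3.2), let $v$ be a leading unit eigenvector of $\Lambda(\pi)$, and put $m=m(\pi)$. For $W\sim p_\pi$,
$$\mathrm E\big[v^\top\{m(\pi^W)-m\}\ v^\top\xi\big]=\int c\;v^\top(u-m)\;v^\top u\,d\pi\ge c_0\|\Lambda(\pi)\|-2\delta(\pi).$$
The square of the left side is at most $L^2\mathrm E\|m(\pi^W)-m\|^2$, which is the left side of (3.2). □

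PROOF OF LEMMA 3.3. Put $\epsilon_i=\|s_i-\tilde s_i\|_1/2$. Successively set $\tilde S_i=S_i$ with probability $\{d(s_i\wedge\tilde s_i)/ds_i\}(S_i)$. Otherwise draw $\tilde S_i$ from $w_i=(\tilde s_i-s_i)_+/\epsilon_i$. Given $\vartheta$ and both pasts, $\tilde S_i$ has law $\tilde s_i$, as required. By Pinsker's inequality, $n^{-1}\sum\mathrm E\epsilon_i\le\epsilon$ for some positive sequence $\epsilon\to0$.

Compare this with a procedure that does not use $\vartheta$. It replaces each $S_i$ independently, with probability $\epsilon$, by a draw from $p_*$. The mutual information is at most the expected divergence between the two procedures, with the replacement indicators recorded. The chain rule therefore gives
$$I(\vartheta;\tilde S|S,Z)\le n\epsilon\log\frac1\epsilon+n\log\frac1{1-\epsilon}+\sum_i\mathrm E[\epsilon_iK(w_i,p_*)].$$

Let $L=\epsilon^{-1/2}$, $f=\{\log(p_\vartheta/p_*)-L\}_+$ and $K_i=K(\tilde s_i,p_\vartheta)$. Since $\epsilon_iw_i\le\tilde s_i$,
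$$\epsilon_iK(w_i,p_*)\le\epsilon_i\log\frac1{\epsilon_i}+L\epsilon_i+\int\tilde s_i\log_+\frac{\tilde s_i}{p_\vartheta}+\int\tilde s_if .$$
The first integral is at most $K_i+\sqrt{K_i/2}$. By the variational formula for divergence, the second is at most
$$\lambda^{-1}\Big(K_i+\log\int p_\vartheta e^{\lambda f}\Big)\le\lambda^{-1}(K_i+Be^{-\lambda L}).$$
By concavity, the expected sum of each of these terms is $o(n)$. □

PROOF OF LEMMA 3.4. By conditional independence,
$$\sum_{i>n}I(W_i;\zeta|W_{<i})=I(W_{>n};\zeta|W_{\le n})\le I(\vartheta;\zeta|W_{\le n})=o(k).$$
So there is $i>n$ for which both $I(W_i;\zeta|W_{<i})$ and $\mathrm E\|\mathcal L(W_i|\vartheta,W_{<i})-p_{a,u}\|_1$ tend to zero.

Put $\pi_1=\mathcal L(\vartheta|W_{<i})$ and $\pi_2=\mathcal L(\vartheta|W_{<i},\zeta)$. Conditioning further on $\zeta$ does not change $\mathcal L(W_i|\vartheta,W_{<i})$. Hence $p_{\pi_1}$ and $p_{\pi_2}$ are within $o(1)$, in expected total variation, of $\mathcal L(W_i|W_{<i})$ and $\mathcal L(W_i|W_{<i},\zeta)$. Pinsker's inequality gives $\mathrm E\|p_{\pi_1}-p_{\pi_2}\|_1\to0$. By (3.1), $\mathrm E\|m(\pi_1)-m(\pi_2)\|\to0$.

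Jensen's inequality now gives
$$\mathrm E\|\mathrm E(u|\zeta)\|^2\le\mathrm E\|m(\pi_2)\|^2=\mathrm E\|m(\pi_1)\|^2+o(1)\le\mathrm E\|\mathrm E(u|W_{\le n+k})\|^2+o(1).\qquad\square$$

PROOF OF LEMMA 3.5. Partition the response space into finitely many continuity sets of the law $\bar a_0\,d\nu$. Let $\Gamma$ replace $y$ by a draw from this law conditioned on the cell of $y$, with any convention on null cells. By martingale convergence, $\|P_{\Gamma a_0}-P_{a_0}\|_1\le\delta$ for a sufficiently fine partition.

It remains to show, for each cell $F$, that $a_j\to a_0$ implies $a_j(F|\cdot)\to a_0(F|\cdot)$ in $L_1(\gamma)$. By (ii), $a_j(F|\cdot)$ is within $o(1)$ in $L_1(\gamma)$ of a function $t\mapsto\int k_j(y)a_0(y|t)\,d\nu$, where $0\le k_j\le1$. Every subsequence of $(k_j)$ has a weak-star convergent subsequence in $L_\infty(\nu)$. Along it these functions converge pointwise, and hence in $L_1(\gamma)$. Weak convergence of $P_{a_j}$ identifies the limit as $a_0(F|\cdot)$. □

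PROOF OF LEMMA 3.6. Let $G=N(0,I/d)$ and $L_n(b)=\prod_{i\le n}a_0(Y_i|X_i^\top b)$. Put $Z_n=\int L_n\,d\mu$, $Z_G=\int L_n\,dG$ and $d\pi_G=L_n\,dG/Z_G$. The measure $\pi_G$ has a log-concave density with respect to $G$. The transportation inequality for such measures (Bobkov and Ledoux, 2000) implies that, for every law $\pi$,
$$\Big\|\int b\,d\pi-\int b\,d\pi_G\Big\|^2\le\frac2dK(\pi,\pi_G).\tag{10.4}$$

Let $R$ have the law of $\|b\|$ under $G$, conditioned on $[1-1/n,1]$. The conditioning event has probability $p\sim\sqrt{d/\pi}/n$, so $p\ge1/n$ for large $d$. Take $u\sim\mu$, data from $p_{a_0,u}$, and $R$ independent of both. Let $\pi$ be the law of $Ru$ given $D_{n+k}$. Then
$$\mathrm EK(\pi,\pi_G)=\log\frac1p+\mathrm E\log\frac{L_n(u)}{L_n(Ru)}+\mathrm E\log\frac{Z_G}{Z_n}+I(u;W_{n+1},\dots,W_{n+k}|D_n).$$
By log-concavity, the second term is at most $\mathrm E(1-R)\,\mathrm E\log\{L_n(u)/L_n(0)\}\le J$. The third is the negative of a divergence. The fourth is at most $kJ$.

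The mean of $\pi$ is $(\mathrm ER)\,\mathrm E(u|D_{n+k})$, whereas the mean of $\pi_G$ is a function of $D_n$. Hence the expected left side of (10.4) is at least $(\mathrm ER)^2(q_{n+k}-q_n)$. Since $\mathrm ER\to1$, the lemma follows. □

PROOF OF LEMMA 4.1. (a) The law of $\mathbf X$ is invariant under rotations of $\mathbb R^n$. These act transitively on pairs consisting of a $d$-dimensional subspace and a unit vector in it. Also $\|\mathbf T\|^2\sim\chi^2_n$.

(b) In the proof of Lemma 2.2, take $m=\lfloor(n+d)/2\rfloor$. Let $v$ be the least squares coefficient of $\boldsymbol\psi=(\psi(Y_i))_{i\le m}$ on the first $m$ rows. The values $S_i=v^\top X_i$ are functions of $G_n$, so only (10.1) needs checking.

The least singular value of an $m\times d$ standard normal matrix exceeds $\sqrt m-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). This bounds $\|v\|$.

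With $\mathbf t=(T_i)_{i\le m}$, we have $A=\mathbf t^\top N\boldsymbol\psi/\mathbf t^\top N\mathbf t$. Here $N$ projects off the covariate columns orthogonal to $u$. It is a uniformly distributed projection of rank $m-d+1\asymp n$, independent of $(\mathbf t,\boldsymbol\psi)$. For each fixed $y$, the beta variable $\|Ny\|^2/\|y\|^2$ concentrates exponentially at $(m-d+1)/m$. Apply this to $\mathbf t$ and $\mathbf t\pm\boldsymbol\psi$. Then $A$ is close to $\mathbf t^\top\boldsymbol\psi/\|\mathbf t\|^2$, and hence to $c(a)$, except with exponentially small probability.

(c) The column space after $n+1$ observations is $\{(y,w^\top y):y\in V\}$. This gives the first claim.

Since $w^\top\mathbf T=T_{n+1}$, we can write $w=T_{n+1}\tau/R+w_\perp$. By rotation invariance, $w_\perp$ is spherically symmetric in $V\cap\tau^\perp$, given $V$, $\mathbf T$, $T_{n+1}$ and the responses. This gives the formula for $\mathrm E\,\xi$.

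In a basis beginning with $u$, write $\mathbf X=[R\tau,\ \tau y^\top+\mathbf U]$ with $\tau^\top\mathbf U=0$. Given $(V,\mathbf T)$, the vector $y$ is standard normal. Independently, $S=\mathbf U^\top\mathbf U$ is a standard Wishart matrix of order $d-1$ with $n-1$ degrees of freedom. Block inversion gives
$$\operatorname{tr}(\mathbf X^\top\mathbf X)^{-1}=\operatorname{tr}S^{-1}+R^{-2}(1+y^\top S^{-1}y).$$
Since $\mathrm ES^{-1}=I/(n-d-1)$, we obtain $\mathrm E\|w_\perp\|^2=(1+R^{-2})(d-1)/(n-d-1)$. Spherical symmetry of $w_\perp$ gives the second moment bound. □

## References

BARBIER, J., KRZAKALA, F., MACRIS, N., MIOLANE, L. and ZDEBOROVÁ, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci.* **116**, 5451–5460.

BARRON, A. R. (1999). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In *Bayesian Statistics 6*, Oxford University Press, 27–52.

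BELLEC, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.

BICKEL, P. J. and KLEIJN, B. J. K. (2012). The semiparametric Bernstein–von Mises theorem. *Ann. Statist.* **40**, 206–237.

BOBKOV, S. G. and LEDOUX, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* **10**, 1028–1052.

BRILLINGER, D. R. (1983). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, Wadsworth, 97–114.

CASTILLO, I. (2012). A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probab. Theory Related Fields* **152**, 53–99.

CHAE, M., KIM, Y. and KLEIJN, B. J. K. (2019). The semi-parametric Bernstein–von Mises theorem for regression models with symmetric errors. *Statist. Sinica* **29**, 1465–1487.

CHAE, M., LIN, L. and DUNSON, D. B. (2019). Bayesian sparse linear regression with unknown symmetric error. *Inf. Inference* **8**, 621–653.

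DAVIDSON, K. R. and SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1**, North-Holland, 317–366.

DIACONIS, P. and FREEDMAN, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12**, 793–815.

FRANSSEN, S., NGUYEN, J. and VAN DER VAART, A. (2024). Bernstein–von Mises for semiparametric mixtures. arXiv:2412.00219.

KIM, Y. (2006). The Bernstein–von Mises theorem for the proportional hazard model. *Ann. Statist.* **34**, 1678–1700.

LEE, K., CHAE, M. and LIN, L. (2020). Bayesian high-dimensional semi-parametric inference beyond sub-Gaussian errors. arXiv:2008.13174.

MARTON, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* **32**, 445–446.

MASSA, E. and COOLEN, A. C. C. (2024). Observable asymptotics of regularized Cox regression models with standard Gaussian designs: a statistical mechanics approach. arXiv:2405.13690.

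MONTANARI, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* **19**, 385–403.

SÁENZ, M. and SUR, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

SAWAYA, K., UEMATSU, Y. and IMAIZUMI, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4**, 10–26.

SUR, P. and CANDÈS, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci.* **116**, 14516–14525.

WU, Y. and GHOSAL, S. (2008a). Posterior consistency for some semi-parametric problems. *Sankhyā* **70**.

WU, Y. and GHOSAL, S. (2008b). Kullback Leibler property of kernel mixture priors in Bayesian density estimation. *Electron. J. Statist.* **2**, 298–331.

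ZELLNER, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In *Bayesian Inference and Decision Techniques*, North-Holland, 233–243.

ZHAO, Q., SUR, P. and CANDÈS, E. J. (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. *Bernoulli* **28**, 1835–1861.
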